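\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{{\bf 1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title[Product of Toeplitz matrices on planar convex windows]
{The product of Toeplitz matrices on planar convex windows and large deviations for Gaussian fields}
\author{Claude}
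\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the product of two Toeplitz matrices indexed by the lattice points of large planar convex sets of bounded eccentricity. The symbols are real and continuous, and one of them is non-negative. We prove that the largest eigenvalue converges for every such pair of symbols if and only if the local patterns of the sets stabilize, up to translation and central symmetry. Its limits then determine these patterns. The same condition characterizes the large deviation principle, when it is required for all quadratic forms with continuous symbol and all stationary Gaussian fields with continuous spectral density. For the integer dilates of a convex lattice polygon, the family of rate functions determines the tangent cones up to sign. For the discs of radii $nt$, the principle fails for some pair of symbols, whatever $t>0$.
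\end{abstract}

\maketitle

\section{Introduction}

Let $\T=\R/2\pi\Z$ and let $(\wh f_k)$ be the Fourier coefficients of a bounded function $f$ on $\T^2$. To any set $S\subset\Z^2$ corresponds the Toeplitz operator on $\ell^2(S)$
\begin{equation}
T_S(f)=\big(\wh f_{j-k}\big)_{j,k\in S}=\Pi_SL(f)\Pi_S ,
\end{equation}
where $L(f)$ is the convolution by $\wh f$ and $\Pi_S$ is the multiplication by $\one_S$. A finite set will be called a window. If $f$ is real and continuous and the windows $\Lambda_n$ contain larger and larger lattice discs, the spectrum of $T_{\Lambda_n}(f)$ tends to $[\min f,\max f]$. It keeps no trace of the shape of $\Lambda_n$. A product behaves differently, because of the boundary term
\begin{equ}
\end{equ}
```

I restart the source here in full, since the last environment above was mistyped.

```latex
\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

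\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{{\bf 1}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title[Product of Toeplitz matrices on planar convex windows]
{The product of Toeplitz matrices on planar convex windows and large deviations for Gaussian fields}

\begin{document}

\begin{abstract}
We consider the product of two Toeplitz matrices indexed by the lattice points of large planar convex sets of bounded eccentricity. The symbols are real and continuous, and one of them is non-negative. We prove that the largest eigenvalue converges for every such pair of symbols if and only if the local patterns of the sets stabilize, up to translation and central symmetry. Its limits then determine these patterns. The same condition characterizes the large deviation principle, when it is required for all quadratic forms with continuous symbol and all stationary Gaussian fields with continuous spectral density. For the integer dilates of a convex lattice polygon, the family of rate functions determines the tangent cones up to sign. For the discs of radii $nt$, the principle fails for some pair of symbols, whatever $t>0$.
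\end{abstract}

\maketitle

\section{Introduction}

Let $\T=\R/2\pi\Z$ and let $(\wh f_k)$ be the Fourier coefficients of a bounded function $f$ on $\T^2$. To any set $S\subset\Z^2$ corresponds the Toeplitz operator on $\ell^2(S)$
\begin{equation}
T_S(f)=\big(\wh f_{j-k}\big)_{j,k\in S}=\Pi_SL(f)\Pi_S ,
\end{equation}
where $L(f)$ is the convolution by $\wh f$ and $\Pi_S$ is the multiplication by $\one_S$. A finite set will be called a window. If $f$ is real and continuous and the windows $\Lambda_n$ contain larger and larger lattice discs, the spectrum of $T_{\Lambda_n}(f)$ tends to $[\min f,\max f]$. It keeps no trace of the shape of $\Lambda_n$. A product behaves differently, because of the boundary term
\begin{equation}
T_S(fg)-T_S(f)T_S(g)=\Pi_SL(f)(1-\Pi_S)L(g)\Pi_S .
\end{equation}

In dimension one, Bercu, Bony and Bruneau \cite{BBB} proved that, for real continuous symbols with $g\geq0$, the spectrum of the product on $\{0,\ldots,n\}$ converges to that of the product on the half-line. Their published version relates this fact to the earlier work of Roch and Silbermann \cite{RS}. They also showed that the eigenvalues which stay away from the range of $fg$ come from the two ends of the interval. Together with the results of Bercu, Gamboa and Rouault \cite{BGR}, this gives a large deviation principle (LDP) for Gaussian quadratic forms. The later studies of singular symbols \cite{Ra} and of vector Gauss--Markov chains \cite{ZS} also concern intervals.

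In higher dimension, finite sections are known to be governed by the limit operators seen from the boundary. We refer to \cite{RRS}, to Maksimenko \cite{Ma} for polyhedra, and to Lindner \cite{Li} for the role of subsequences. Thus the local geometry of the windows controls the limit spectrum.

Our question is the converse one. \emph{How much of this geometry can be recovered from the largest eigenvalue of the product, and hence from the rate functions?} For planar convex windows of bounded eccentricity, we show that, when $f$ and $g$ vary, every local pattern is recovered to the last lattice point, up to translation and central symmetry. This yields a necessary and sufficient condition for the theorems of \cite{BBB} to hold along a given sequence of such windows.

The closest statement that we know is due to Beckus, Bellissard and De Nittis \cite[Corollary 1]{BBD}: closed invariant sets of configurations converge if and only if the spectra of all generalized Schr\"odinger operators converge. In their setting the coefficients are arbitrary continuous functions of the configuration, so a pattern is detected by taking its indicator function as a potential. Here there are only two scalar convolution kernels, the configuration enters only through $\Pi_S$, and only the top of the spectrum is observed. The difficulty is that a window containing a prescribed pattern has to beat all the windows which avoid it, including those with several imperfect copies whose interaction raises the largest eigenvalue.

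We use two constructions. For a flat boundary, $g$ is the spectral density of a free field of small mass. We then exploit the recurrence of the plane, as in the theory of weakly coupled bound states \cite{Si}. For a corner, we start from the autoregressive symbol of the example in \cite{BBB}. We trap an eigenvector on a row far from the corner, and we read the pattern through its tail.

Sections \ref{s2} and \ref{s3} contain the spectral and the probabilistic statements. The tools are collected in Section \ref{s4}. The two constructions occupy Section \ref{s5}, and the remaining proofs are in Section \ref{s6}.

\section{Main results on Toeplitz operators}\label{s2}

We say that $(f,g)$ is \emph{admissible} if $f,g\in C^0(\T^2,\R)$ and $g\geq0$. For $S\neq\emptyset$, the product $T_S(f)T_S(g)$ then has the same spectrum as the self-adjoint operator
\[
A_S=T_S(g)^{1/2}T_S(f)T_S(g)^{1/2}.
\]
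Indeed, $\sigma(AB)=\sigma(B^{1/2}AB^{1/2})$ for all bounded operators with $B\geq0$ (see \cite{BBB}). We denote by $\lambda^S_{\max}(f,g)$ the maximum of this spectrum.

A sequence of windows is \emph{regular} if $\Lambda_n=K_n\cap\Z^2$, where $K_n\subset\R^2$ is convex, contains a disc of radius $r_n\to\infty$, and has diameter $\cO(r_n)$. This is what we mean by bounded eccentricity. It covers the dilates of any convex body, with arbitrary translations and rotations.

Let $B_r=[-r,r]^2\cap\Z^2$. The set of \emph{patterns} of size $r$ of $S\subset\Z^2$ is
\[
\cP_r(S)=\big\{\big(\varepsilon(S-k)\big)\cap B_r;\ k\in S,\ \varepsilon=\pm1\big\}.
\]
The sequence $(\Lambda_n)$ is \emph{locally convergent} if, for each $r$, the set $\cP_r(\Lambda_n)$ is equal to a fixed set $\cP_r^\infty$ for $n$ large enough. Its \emph{hull} is then
\[
\cX=\{S\subset\Z^2;\ \cP_r(S)\subset\cP^\infty_r\text{ for all }r\}.
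\]
By diagonal extraction, every sequence has a locally convergent subsequence.

\begin{theorem}\label{main}
For a regular sequence $(\Lambda_n)$, the three conditions below are equivalent:

{\it i)} $(\Lambda_n)$ is locally convergent,

{\it ii)} for every admissible pair, $\sigma(T_{\Lambda_n}(f)T_{\Lambda_n}(g))$ converges for the Hausdorff distance,

{\it iii)} $\lambda^{\Lambda_n}_{\max}(f,g)$ converges for all even real trigonometric polynomials $f,g$ with $g>0$.

\noindent
When they hold, the limit in {\it ii)} is
\[
\Sigma(f,g)=\overline{\bigcup_{S\in\cX,\ S\neq\emptyset}\sigma\big(T_S(f)T_S(g)\big)} .
\]
Moreover, two regular locally convergent sequences have the same limits in {\it iii)}, for all such $f,g$, if and only if they have the same hull.
\end{theorem}

That {\it i)} implies {\it ii)} is in line with \cite{RRS,BBD}. The new assertions are the converse and the last one. Both come from a separation property, which we now state.

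We endow the subsets of $\Z^2$ with the compact topology of pointwise convergence of indicator functions. A set $S\subset\Z^2$ is \emph{convex} if $S=\conv(S)\cap\Z^2$. For $0<\alpha<\pi$, let $\cC_\alpha$ be the class of convex sets $S$ such that $S+(\Gamma\cap\Z^2)\subset S$ for some open sector $\Gamma$ with vertex $0$ and angle $\alpha$. The hull of a regular sequence lies in some $\cC_\alpha$ (Lemma \ref{hull}).

\begin{theorem}\label{sep}
Let $\cX\subset\cC_\alpha$ be closed, non-empty, and invariant under the translations and the central symmetry. Let $S\in\cC_\alpha\setminus\cX$ be different from $\emptyset$ and $\Z^2$. Then there are even real trigonometric polynomials $f$ and $g>0$ such that
\[
\lambda^S_{\max}(f,g)>0\qquad\text{and}\qquad
\lambda^S_{\max}(f,g)>\sup_{S'\in\cX,\ S'\neq\emptyset}\lambda^{S'}_{\max}(f,g).
\]
\end{theorem}

For the usual shapes, these results can be made explicit.

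\begin{corollary}\label{poly}
Let $P$ be a convex polygon with vertices in $\Z^2$. Then $(nP\cap\Z^2)$ is locally convergent. Two such polygons give the same limits in {\it iii)} if and only if the set of cones $\pm C$, where $C$ runs over the tangent cones at the vertices, is the same for both.
\end{corollary}

\begin{corollary}\label{disc}
Let $K$ be a planar convex body with $C^1$ boundary, and let $\Lambda_n=R_nK\cap\Z^2$ with $R_n\to\infty$. Then $(\Lambda_n)$ is locally convergent if and only if, for each primitive $v\in\Z^2$ and each $\ell\geq1$, the property
\begin{equation}\label{chord}
\text{some line parallel to $v$ meets $\Lambda_n$ in exactly $\ell$ points}
\end{equation}
is eventually true or eventually false. For the unit disc centered at $0$, this condition is satisfied by $R_n=n!$, and it is violated by $R_n=nt$ for every $t>0$.
\end{corollary}

\begin{example}\label{pell}
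Let $0<\theta<1$, let $v\in\Z^2$ be primitive, and set
\[
f(x)=1-2\theta\cos(v\cdot x),\qquad g(x)=\frac1{1+\theta^2-2\theta\cos(v\cdot x)} .
\]
Up to a constant factor, this is a pair of the example in \cite{BBB}, placed along $v$. Let $\Lambda_n=\{k\in\Z^2;\ |k|\leq n\}$. Then $\lambda^{\Lambda_n}_{\max}(f,g)$ is equal either to $1$ or to $(1-\theta^2)^{-1}$. For $v=(1,1)$, the second value occurs exactly when Pell's equation $n^2-2p^2=1$ has a solution $p\in\Z$, that is for $n=1,3,17,99,\ldots$ For $v=(3,4)$ and $n\geq63$, it occurs exactly when $5$ divides $n$.
\end{example}

\begin{remark}
The separating symbols depend on the windows, and we do not characterize convergence for one given pair. We do not know whether the converse part of Theorem \ref{main} holds in dimension three or more, or without the bound on the eccentricity.
\end{remark}

\section{Application in probability}\label{s3}

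Let $(f,g)$ be an admissible pair of even functions, and let $(X_k)_{k\in\Z^2}$ be a centered real Gaussian field with $\mathbb E[X_jX_k]=\wh g_{j-k}$. Its integrated periodogram on $\Lambda_n$ is
\[
\cW_n(f)=\frac1{|\Lambda_n|}\int_{\T^2}f(x)\Big|\sum_{k\in\Lambda_n}X_ke^{ik\cdot x}\Big|^2dx ,
\]
where $dx$ has total mass one. For a regular locally convergent sequence, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extrema of $\Sigma(f,g)$. On the interval $\Delta=\{t\in\R;\ 2t\lambda_{\min}<1,\ 2t\lambda_{\max}<1\}$, put
\[
L_{fg}(t)=-\frac12\int_{\T^2}\log\big(1-2tf(x)g(x)\big)\,dx ,
\]
and define
\begin{equation}\label{rate}
J_{f,g}(y)=\sup_{t\in\Delta}\{yt-L_{fg}(t)\} .
\end{equation}

\begin{corollary}\label{ldp}
Let $(\Lambda_n)$ be regular. Then $(\cW_n(f))$ satisfies an LDP with speed $|\Lambda_n|$ for every even admissible pair if and only if $(\Lambda_n)$ is locally convergent. In that case the rate function is $J_{f,g}$. Two regular locally convergent sequences have the same rate functions, for all even admissible pairs, if and only if they have the same hull.
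\end{corollary}

In particular, there is no LDP in the two cases of Example \ref{pell}. For $v=(3,4)$, one rate function governs the radii divisible by $5$, and another one governs the remaining radii.

\section{Toeplitz operators and convex lattice sets}\label{s4}

\subsection{A variational point of view}

The spectrum of $A_S$ is unchanged when $S$ is translated. It is also unchanged when $S$ is replaced by $-S$, since the antiunitary map $u_k\mapsto\overline{u_{-k}}$ commutes with $L(f)$ for real $f$.

Assume that $g>0$. On $\ell^2(\Z^2)$, we set
\[
\|u\|_g^2=\langle L(1/g)u,u\rangle,\qquad
\cQ_f^S(u,u')=\langle L(f)\Pi_Su,\Pi_Su'\rangle,\qquad \cQ_f^S(u)=\cQ_f^S(u,u).
\]
The operators $T_S(f)T_S(g)$ and $L(g^{1/2})\Pi_SL(f)\Pi_SL(g^{1/2})$ have the same non-zero spectrum. Therefore
\begin{equation}\label{mu}
\mu(S):=\sup_{\|u\|_g\leq1}\cQ^S_f(u)=\max\big(0,\lambda^S_{\max}(f,g)\big),
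\end{equation}
with $\mu(\emptyset)=0$. This also shows that $\mu(S)$ is continuous in $g$, uniformly in $S$. For the scalar product associated with $\|\cdot\|_g$, the vectors $G_p=(\wh g_{k-p})_k$ satisfy
\begin{equation}\label{kernel}
\langle u,G_p\rangle_g=u_p,\qquad\langle G_p,G_{p'}\rangle_g=\wh g_{p'-p}.
\end{equation}

\subsection{Localization of quasimodes}

The next lemma is of a standard type.

\begin{lemma}\label{loc}
Let $(f,g)$ be admissible and $\varepsilon>0$. There is $r$ with the following property. For every $S\neq\emptyset$ and $\lambda\in\sigma(A_S)$, there is $k\in S$ such that $\dist(\lambda,\sigma(A_{S'}))\leq4\varepsilon$ whenever $S'\cap B_r=(S-k)\cap B_r$.
\end{lemma}

\begin{proof}
Replace $f,g$ by Fej\'er sums and the square root by a polynomial. We obtain self-adjoint operators $H_S$ with $\|A_S-H_S\|\leq\varepsilon$ for all $S$. For some $\rho$, the entry of $H_S$ of index $(k+h,k)$ vanishes if $h\notin B_\rho$, and it depends only on $h$ and on $(S-k)\cap B_\rho$.

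Take a unit vector $u$ with $\|(H_S-\lambda)u\|\leq2\varepsilon$, and let $\chi_j$ be the indicator function of $j+B_R$. Uniformly in $S$,
\[
\sum_j\|\chi_ju\|^2=|B_R|,\quad
\sum_j\|\chi_j(H_S-\lambda)u\|^2\leq4\varepsilon^2|B_R|,\quad
\sum_j\|[H_S,\chi_j]u\|^2=\cO(R).
\]
For $R$ large, some non-zero vector $\chi_ju$ thus satisfies $\|(H_S-\lambda)\chi_ju\|\leq3\varepsilon\|\chi_ju\|$. Choose $k$ in its support and $r=2R+2\rho$. After translation by $-k$, this vector satisfies the same inequality for $H_{S'}$.
\end{proof}

\subsection{Limits of convex windows}

\begin{lemma}\label{hull}
The hull $\cX$ of a regular locally convergent sequence is closed, invariant under the translations and the central symmetry, and included in some $\cC_\alpha$. It contains $\emptyset$ and $\Z^2$, and $\bigcup_{S\in\cX}\cP_r(S)=\cP_r^\infty$ for all $r$.
\end{lemma}

\begin{proof}
The sets $S\in\cX$ containing $0$ are exactly the subsequential limits of the sets $\pm(\Lambda_n-k_n)$ with $k_n\in\Lambda_n$. By compactness, only the inclusion in $\cC_\alpha$ needs a proof.

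Let $S=\lim(\Lambda_n-k_n)$, which is convex. Let $c_n$ be the center of the disc in $K_n$. We can assume that $(c_n-k_n)/r_n$ tends to some $c$, whose norm is bounded by a constant of the sequence. The positive multiples of the open disc of center $c$ and radius $1$ then cover a sector $\Gamma$ of fixed angle $\alpha$. If $k\in S$ and $h\in\Gamma\cap\Z^2$, there is $t>0$ such that both $k_n+k$ and $k_n+k+tr_nh$ are in $K_n$ for $n$ large. Hence $k+h\in S$.
\end{proof}

Let $S\in\cC_\alpha$ be different from $\emptyset$ and $\Z^2$, and let $K$ be its closed convex hull. The lattice points interior to $K$ belong to $S$, and the recession cone $C$ of $K$ contains $\Gamma$. If the angle of $C$ is less than $\pi$, we say that $S$ is a \emph{corner}. Otherwise $K$ is a half-plane and we say that $S$ is \emph{flat}. There are three types of flat sets:

(a) the line $\partial K$ has an irrational direction, or all its lattice points are in $S$,

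(b) $\partial K$ has a rational direction and $S\cap\partial K$ is a half-line of lattice points,

(c) $\partial K$ has a rational direction and $S\cap\partial K$ is finite and non-empty.

The \emph{rows} of $S$ are the sets $S_m=\{j;\ (j,m)\in S\}$. If $S$ is convex, they are intervals of $\Z$.

\begin{lemma}\label{grow}
There is an integer $N_0\geq2$, depending only on $\alpha$, with the following property. If $S\in\cC_\alpha$ has a row $S_q$ with exactly $\ell$ points, $1\leq\ell<\infty$, then the sector $\Gamma$ lies in the upper or in the lower half-plane. In the first case, we say that $S$ \emph{opens upwards}, and $S_m=\emptyset$ for $m\leq q-\ell N_0$. In both cases, two rows with exactly $\ell$ points are at a distance less than $N_0$.
\end{lemma}

\begin{proof}
The sector $\Gamma$ contains neither $e_1=(1,0)$ nor $-e_1$, which gives the first assertion. Assume that it lies in the upper half-plane. Its section at height $h$ has length at least $2h\tan(\alpha/2)$. For a suitable $N_0$, this section contains $j+1$ consecutive integers as soon as $h\geq jN_0$ and $j\geq1$. Then $|S_{m+h}|\geq|S_m|+j$ for each non-empty row $S_m$, and the lemma follows.
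\end{proof}

\section{Proof of Theorem \ref{sep}}\label{s5}

In view of \eqref{mu}, it is enough to find an even real trigonometric polynomial $f$ and an even continuous function $g>0$ such that
\begin{equation}\label{goal}
\mu(S)>\sup_{S'\in\cX}\mu(S').
\end{equation}
We are free to change the basis of $\Z^2$, as this only modifies $\alpha$.

\subsection{The flat sets}

\subsubsection{A potential carried by the ends of the rows}

For any set $U\subset\Z^2$, let
\[
\tau_U(b)=\one_U(b)-\one_U(b+e_1).
\]
We call $b$ an \emph{end} of $U$ if $\tau_U(b)\neq0$. We put $U^b=U-b$ if $\tau_U(b)=1$, and $U^b=b+e_1-U$ if $\tau_U(b)=-1$. For $s\in\Z^2$, define on the ends of $U$
\[
W_s(b)=\tau_U(b)\big(\one_U(b+s)-\one_U(b+e_1-s)\big)=\one_{U^b}(s)-\one_{U^b}(e_1-s).
\]
In particular $W_0=1$. Finally, let $\cE(u)$ be the sum of $|u_k-u_{k'}|^2$ over the edges $\{k,k'\}$ of $\Z^2$.

\begin{lemma}\label{rec}
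Let $W=\sum_sc_sW_s$ be a finite real linear combination. Assume that $S$ has at least one end and that $W\geq1$ on its ends. Assume also that, for some constant $C'$,
\begin{equation}\label{sub}
\sum_{b\text{ end of }S'}\Big(W(b)+\frac12\Big)|u_b|^2\leq C'\cE(u)
\end{equation}
for all $S'\in\cX$ and $u\in\ell^2(\Z^2)$. Then \eqref{goal} holds for some pair $(f,g)$.
\end{lemma}

\begin{proof}
Take $f(x)=2\sum_sc_s\big(\cos(s\cdot x)-\cos((s-e_1)\cdot x)\big)$. Since $\wh f$ is real and even, we have for any set $U$
\[
\cQ_f^U(u)=\sum_{k\in U}(\wh f*\one_U)(k)|u_k|^2-\frac12\sum_{k,k'\in U}\wh f_{k-k'}|u_k-u_{k'}|^2 .
\]
The second sum is $\cO(\cE(u))$. As $(\wh f*\one_U)(k)=\sum_sc_s(\tau_U(k-s)-\tau_U(k+s-e_1))$, the first sum equals
\[
\sum_sc_s\sum_b\tau_U(b)\Big(\one_U(b+s)|u_{b+s}|^2-\one_U(b+e_1-s)|u_{b+e_1-s}|^2\Big).
\]
Now $\big||u_{b+h}|^2-|u_b|^2\big|\leq\eta|u_b|^2+(1+\eta^{-1})|u_{b+h}-u_b|^2$ for all $\eta>0$. We obtain a constant $C''$, independent of $U$, such that
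\begin{equation}\label{pot}
\Big|\cQ^U_f(u)-\sum_{b\text{ end of }U}W(b)|u_b|^2\Big|\leq\frac12\sum_{b\text{ end of }U}|u_b|^2+C''\cE(u).
\end{equation}

Let $g(x)=(\delta+4-2\cos x_1-2\cos x_2)^{-1}$ with $\delta>0$, so that $\|u\|_g^2=\delta\|u\|^2+\cE(u)$. By \eqref{sub} and \eqref{pot}, $\mu\leq C'+C''$ on $\cX$. On the other hand, let $b$ be an end of $S$ and take $u=G_b/\|G_b\|_g$. Then \eqref{kernel} and \eqref{pot} give $\mu(S)\geq\wh g_0/2-C''$. In dimension two, $\wh g_0=\int g$ tends to infinity as $\delta\to0$.
\end{proof}

\subsubsection{Types (a) and (b)}\label{ab}

For type (a), we choose the basis so that $K=\{y;\ \xi\cdot y\leq c\}$ with $\xi_1=1$, and we let $D=\{s\in\Z^2;\ \xi\cdot s<0\}$. Every end $b$ of $S$ satisfies $\tau_S(b)=1$ and $c-1\leq\xi\cdot b\leq c$.

For type (b), we can assume that $S=\{k_2<0\}\cup\{k_2=0,\ k_1\leq0\}$, and we let $D=S$. The only end is $0$, and the complement of $S$ is $e_1-S$.

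In both cases, $W_s=1$ on the ends of $S$ for all $s\in D$. We claim that, for $r$ large, no end of a set of $\cX$ satisfies $W_s=1$ for all $s\in D\cap B_r$. Otherwise, by invariance and compactness, some $S'\in\cX$ contains $D$ and does not meet $e_1-D$. For type (b), this means that $S'=S$, which is excluded.

For type (a), the closed convex hull of $S'$ is then a half-plane $\{\xi\cdot y\leq c'\}$. If its direction is irrational, $c'+\xi\cdot\Z^2$ approaches $c$ from both sides. The sets $\{\xi\cdot k\leq c\}$ and $\{\xi\cdot k<c\}$ are therefore limits of translates of $S'$, and $S$ is one of them. If the direction is rational, we translate $S'$ to infinity along its boundary. The part of $S'$ on the boundary line is an interval, so it becomes full or empty, and the limit is a translate of $S$. In each case $S\in\cX$, a contradiction.

The claim shows that
\[
W=W_0-2\sum_{s\in D\cap B_r}(W_0-W_s)
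\]
is equal to $1$ on the ends of $S$ and is at most $-1$ on the ends of the sets of $\cX$. Lemma \ref{rec} applies with $C'=0$.

\subsubsection{Type (c)}

We can assume that $S$ is the union of $\{k_2<0\}$ and of $\ell$ consecutive points of the row $0$. On the ends of a convex set, $W_{-je_1}$ equals $1$ if the row has more than $j\geq0$ points, and $0$ otherwise. Hence
\[
W=2\big(W_{-(\ell-1)e_1}-W_{-\ell e_1}\big)-W_0
\]
equals $1$ if the row has exactly $\ell$ points, and $-1$ otherwise. We speak of positive and negative ends. The two ends of $S$ are positive. By Lemma \ref{grow}, a set $S'\in\cX$ has at most $2N_0$ positive ends.

If $S'\in\cX$ has a positive end, it has infinitely many ends. Indeed, it has infinitely many non-empty rows. If one of them were full, $S'$ would be flat with a horizontal boundary carrying $\ell$ points, that is a translate of $\pm S$.

By compactness, there is thus $\rho$ such that each positive end $b$ of each $S'\in\cX$ has $12N_0$ negative ends $b'$ within distance $\rho$. Averaging the inequalities $|u_b|^2\leq2|u_{b'}|^2+\cO(\cE(u))$ over these ends, we get
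\[
\frac32\sum_{b\text{ positive}}|u_b|^2\leq\frac12\sum_{b'\text{ negative}}|u_{b'}|^2+\cO(\cE(u)),
\]
which is \eqref{sub}.

\subsection{The corners}

We choose the basis so that the recession cone is
\[
C=\{y;\ \nu_-y_2\leq y_1\leq\nu_+y_2\},\qquad\nu_-<\nu_+ .
\]
Then $S$ opens upwards, and for $m$ large $S_m=[a_m,b_m]\cap\Z$ has at least two points. The right boundary of $K$ is the graph of a concave function of $y_2$ whose slope tends to $\nu_+$, and $b_m$ lies at most one unit to its left. Consequently, for each $\eta>0$ and all large $m$,
\begin{equation}\label{slope}
|b_{m+h}-b_m-\nu_+h|\leq1+\eta h\qquad\text{for all }h\geq0 .
\end{equation}
The same holds for $a_m$ and $\nu_-$. Since $\cX$ is closed, we can fix $r$ such that
\begin{equation}\label{absent}
S'\cap B_r\neq S\cap B_r\qquad\text{for all }S'\in\cX .
\end{equation}

\subsubsection{A sparse family of rows which cannot be shifted}

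The following lemma will rule out the interaction between two copies of a configuration.

\begin{lemma}\label{pin}
Let $t,N\geq1$ be integers. There is a finite set $\cM$ of integers larger than $N$, with mutual distances at least $N$, such that no convex set $S'$ and no $j\in\Z$ satisfy
\[
S'_m=S_m\quad\text{and}\quad S'_{m+t}=S_m+j\qquad\text{for all }m\in\cM .
\]
\end{lemma}

\begin{proof}
Let $\nu=(\nu_-+\nu_+)/2$. Fix a large $n_0>N$ such that \eqref{slope} holds for $m\geq n_0$ with $\eta=(\nu_+-\nu)/2$. Let $\varphi$ be the least concave majorant of $(b_m)$ on $[n_0,n_1]$. Its graph consists of segments whose endpoints are among the points $(b_m,m)$. Their slopes are distinct, and bounded independently of $n_1$. A bounded interval contains only finitely many fractions with a given denominator. So, by taking $n_1$ large, we find such a segment over an interval $[m',m'']$ which is as long as we wish.

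The convex hull of the rows $m'$ and $m''$ of $S$ contains the parallelogram
\[
\{y;\ m'\leq y_2\leq m'',\ \varphi(y_2)-1\leq y_1\leq\varphi(y_2)\}.
\]
As $S$ is convex, $b_m=\lfloor\varphi(m)\rfloor$ for $m'\leq m\leq m''$, and $(b_m,m)$ is in this parallelogram. We now sum the increments $b_{m+t}-b_m$ along a long progression of step $t$ and use \eqref{slope}. This gives $m\in[m'+N,m''-N-t]$ with $b_{m+t}-b_m>\nu t$.

We put $m',m,m''$ in $\cM$. If $S'$ and $j$ are as in the statement, then $(b_{m+t},m+t)\in S'$ by convexity. Since $S'_{m+t}=S_m+j$, we get $j\geq b_{m+t}-b_m>\nu t$. The same construction on the left boundary, beyond $m''+N$, provides three more rows which force $j<\nu t$.
\end{proof}

We now fix a large integer $q\geq r+N_0$ and we set
\[
I=S_q\times\{q\},\qquad\ell=|I|,\qquad c=\Big(\frac{a_q+b_q}2,q\Big).
\]
As $c/q$ tends to an interior point of $C$, we can assume that $c-k$ is interior to $C$ for all $k\in B_r$. For all large $m$, the lattice points $2c-k=c+(c-k)$ then lie in the convex hull of the rows $q$ and $m$ of $S$.

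We apply Lemma \ref{pin} successively for $t=1,\ldots,N_0-1$, and we denote by $\cM$ the union of the sets obtained. We arrange that the elements of $\cM$ are at mutual distances at least $N_0$, exceed $2q+r+\ell N_0$, and are large in the previous sense.

We say that a convex set $U$ is \emph{pinned} if $U_m=S_m$ for all $m\in\{q\}\cup\cM$. For a pinned set,
\begin{equation}\label{inside}
2c-B_r\subset U .
\end{equation}
Moreover, the rows $-r,\ldots,2q+r$ of the pinned sets are uniformly bounded. Indeed, let $m'<m''$ be in $\cM$. If $k\in U$ is in one of these rows and $|k_1|$ is large, the segment from $k$ to $(b_{m''},m'')$ crosses the height $m'$ outside $[a_{m'}-1,b_{m'}+1]$. By convexity, this contradicts $U_{m'}=S_{m'}$. We can therefore fix a positive multiple $d$ of $\ell$ such that, for all pinned $U$ and $k\in B_r$,
\begin{equation}\label{outside}
k+de_1,\quad k+2de_1,\quad 2c-k-de_1,\quad 2c-k-2de_1\quad\text{are not in }U .
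\end{equation}

\subsubsection{Two linear tests}

Let $\varsigma_k=1$ if $k\in S$ and $\varsigma_k=-1$ otherwise. With $\delta_k$ the unit mass at $k$, define
\begin{align*}
\omega_1&=\sum_{m\in\cM}\ \sum_{s\in\{b_m,\,a_m-1-\ell\}}
\big(\delta_{(s,m)}-\delta_{(s+1,m)}-\delta_{(s+\ell,m)}+\delta_{(s+\ell+1,m)}\big),\\
\omega_2&=\sum_{k\in B_r}\varsigma_k\big(\delta_k-2\delta_{k+de_1}+\delta_{k+2de_1}\big),
\end{align*}
and, for $i=1,2$,
\[
\Omega_i(U)=\sum_k\omega_i(k)\big(\one_U(k)+\one_U(2c-k)\big).
\]

\begin{lemma}\label{test}
Assume that $U\in\cC_\alpha$ opens upwards and that $U_q=S_q$. Then $\Omega_1(U)=2|\cM|$ if $U$ is pinned, and $\Omega_1(U)\leq2|\cM|-1$ otherwise. If $U\in\cX$ is pinned, then $\Omega_2(U)\leq\Omega_2(S)-1$.
\end{lemma}

\begin{proof}
For $m\in\cM$, the row $2q-m$ of $U$ is empty by Lemma \ref{grow}. The contribution of $m$ to $\Omega_1(U)$ is thus the integer
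\[
\tau_U(b_m,m)+\tau_U(a_m-1-\ell,m)-\tau_U(b_m+\ell,m)-\tau_U(a_m-1,m).
\]
On a row, $\tau_U$ takes each of the values $-1$ and $1$ at most once, and $-1$ comes first. Since $a_m-1-\ell<a_m-1<b_m<b_m+\ell$, the contribution is at most $2$, with equality exactly when $U_m=S_m$.

If $U$ is pinned, \eqref{inside} and \eqref{outside} give $\Omega_2(U)=\sum_{k\in B_r}\varsigma_k(\one_U(k)+1)$. We conclude with \eqref{absent}.
\end{proof}

We now turn these tests into symbols. Write $z=e^{ix_1}$. The trigonometric polynomial with coefficients $\omega_i$ is divisible by $(1-z)(1-z^\ell)$. The one with coefficients $\one_I$ is a monomial times $(1-z^\ell)/(1-z)$. Hence $\omega_i=\phi_i*\one_I$, where $\phi_i$ is real and finitely supported, and its polynomial is divisible by $(1-z)^2$. Let $f_i$ be the even real trigonometric polynomial with coefficients $\phi_i(k)+\phi_i(-k)$. It is divisible by $|1-z|^2$. As $I=2c-I$,
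\begin{equation}\label{read}
\sum_{j\in I}\sum_{k\in U}(\wh{f_i})_{k-j}=\Omega_i(U).
\end{equation}
The coefficient $(\wh{f_i})_k$ vanishes unless $|k_2|\in Y_i$, where
\[
Y_1=\cM-q,\qquad Y_2=[q-r,q+r]\cap\Z .
\]
All the elements of $Y=Y_1\cup Y_2$ are at least $N_0$. Each element of $Y_1$ is at a distance at least $N_0$ from the other elements of $Y$.

\subsubsection{Construction of the symbols}

For $\beta$ large, $\varepsilon$ small and $\theta\in[1/2,1[$ close to $1$, chosen in this order, we set
\begin{gather*}
f=f_0+\varepsilon^2(\beta f_1+f_2),\qquad f_0(x)=-|1-z|^2\cos(\ell x_1),\\
g(x)=g_\theta(x)\Big(1+2\varepsilon\sum_{h\in Y}\cos(hx_2)\Big),\qquad
g_\theta(x)=\frac{1-\theta^2}{|1-\theta z|^2}=\sum_{j\in\Z}\theta^{|j|}z^j .
\end{gather*}
We take $4\varepsilon|Y|\leq1$, so that $\|\cdot\|_g$ is uniformly equivalent to $\|\cdot\|_\theta:=\|\cdot\|_{g_\theta}$. In what follows, $U$ is either $S$ or an element of $\cX$. The constants in the $\cO$ do not depend on $U$, $\varepsilon$ or $\theta$.

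Let $(\partial u)_k=u_k-u_{k-e_1}$. The inequality $|1-\theta z|^2\geq\theta|1-z|^2$, and \eqref{kernel} applied to each row, give
\begin{equation}\label{sob}
\|\partial u\|^2\leq4(1-\theta)\|u\|_\theta^2,\qquad
\sum_m\sup_j|u_{(j,m)}|^2\leq\|u\|_\theta^2 .
\end{equation}
Write $\partial\Pi_Uu=\zeta+\zeta'$ as follows. The vector $\zeta$ equals $u_a$ at the first point $a$ of a row, equals $-u_b$ at $b+e_1$ if $b$ is the last point of a row, and vanishes elsewhere. Then $\|\zeta\|^2\leq2\|u\|_\theta^2$ and $\|\zeta'\|\leq\|\partial u\|$. Since $f_1$ and $f_2$ are divisible by $|1-z|^2$, it follows that
\begin{equation}\label{bdd}
\cQ^U_{f_i}(u,u')=\cO\big(\|u\|_\theta\|u'\|_\theta\big),\qquad i=1,2 .
\end{equation}
Let $E$ be the set of the first points of the rows of $U$ having exactly $\ell$ points. By Lemma \ref{grow}, $|E|\leq N_0$. The same decomposition yields
\begin{align}
\cQ^U_{f_0}(u)&=-\mathop{\rm Re}\sum_k\zeta_k\overline{\zeta_{k+\ell e_1}}+\cO(\sqrt{1-\theta})\|u\|_\theta^2\nonumber\\
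&=\sum_{p\in E}|u_p|^2+\cO(\sqrt{1-\theta})\|u\|_\theta^2 .\label{proj}
\end{align}
If $E$ is empty, then $\mu(U)=\cO(\varepsilon^2)+\cO(\sqrt{1-\theta})$, and this case is settled. Otherwise, replacing $U$ by $-U$ if necessary, we assume that $U$ opens upwards.

For $p\in E$, we have $G_p=u_p^0+\varepsilon u_p^1$, where
\[
u^0_p(k)=\theta^{|k_1-p_1|}\one_{\{k_2=p_2\}},\qquad
u^1_p(k)=\theta^{|k_1-p_1|}\one_{\{|k_2-p_2|\in Y\}},
\]
and $\|u_p^0\|_\theta^2=1$, $\|u^1_p\|_\theta^2=2|Y|$. Distinct points $p,p'\in E$ satisfy $0<|p_2-p'_2|<N_0$. By \eqref{kernel}, the family $(G_p)_{p\in E}$ is thus orthonormal for $\|\cdot\|_g$. The leading term of \eqref{proj} is the quadratic form of the orthogonal projection on its span. For the same reason, $\cQ^U_{f_i}(u_p^0,u_{p'}^0)=0$ for all $p,p'\in E$ and $i=1,2$. Hence
\[
\cQ^U_{f_i}(G_p,G_{p'})=\varepsilon M_i(p,p')+\cO(\varepsilon^2),\qquad
M_i(p,p')=\cQ^U_{f_i}(u^0_p,u^1_{p'})+\cQ^U_{f_i}(u^1_p,u^0_{p'}).
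\]
We use \eqref{bdd} and first order perturbation theory for a projection, whose spectral gap is $1$. For fixed $\beta$, we obtain
\begin{equation}\label{exp}
\mu(U)=1+\varepsilon^3\max\sigma(\beta M_1+M_2)+\cO(\varepsilon^4)+\cO(\sqrt{1-\theta}).
\end{equation}

\subsubsection{End of the proof}

The Hermitian matrices $M_1$ and $M_2$ are uniformly bounded. Moreover, $M_1$ is diagonal. Indeed, $\cQ^U_{f_1}(u_p^0,u^1_{p'})\neq0$ requires a row $m$ with $|m-p_2|\in Y_1$ and $|m-p'_2|\in Y$. The spacing of $Y$ then forces $p=p'$.

For $p\in E$, let $U^{(p)}$ be the translate of $U$ which brings the row of $p$ onto $I$. By \eqref{read},
\[
M_i(p,p)=2\Omega_i(U^{(p)})+\cO(1-\theta).
\]
By Lemma \ref{pin}, at most one of the sets $U^{(p)}$ is pinned. Put $\lambda_*=4\beta|\cM|+2\Omega_2(S)$. We compare $\max\sigma(\beta M_1+M_2)$ with $\lambda_*$ by means of Lemma \ref{test}, omitting the terms $\cO(\beta(1-\theta))$.

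For $U=S$, one diagonal entry is $\lambda_*$, so the maximum is at least $\lambda_*$.

For $U\in\cX$ with no pinned $U^{(p)}$, the maximum is at most $4\beta|\cM|-2\beta+\|M_2\|$.

For $U\in\cX$ with $U^{(p)}$ pinned, the largest eigenvalue $4\beta|\cM|$ of $\beta M_1$ is simple, and the other ones are smaller by at least $2\beta$. The maximum is then at most
\[
4\beta|\cM|+M_2(p,p)+\cO(1/\beta)\leq\lambda_*-2+\cO(1/\beta).
\]

We fix $\beta$ so large that the last two bounds are at most $\lambda_*-1$. Then \eqref{exp} gives
\[
\mu(S)-\sup_{S'\in\cX}\mu(S')\geq\varepsilon^3-\cO(\varepsilon^4)-\cO(\sqrt{1-\theta}).
\]
This is positive for $\varepsilon$ small and then $\theta$ close to $1$. Theorem \ref{sep} is proved.

\section{Proof of the other results}\label{s6}

\subsection{Proof of Theorem \ref{main}}

Assume {\it i)}, and let $\varepsilon$ and $r$ be as in Lemma \ref{loc}. By Lemma \ref{hull}, for $n$ large, $\Lambda_n$ has the same patterns of size $r$ as the family $\cX$. Applying Lemma \ref{loc} in both directions, we see that $\sigma(A_{\Lambda_n})$ is within distance $4\varepsilon$ of $\Sigma(f,g)$. This gives {\it ii)}, which implies {\it iii)}.

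Consider now two regular locally convergent sequences with different hulls. Both hulls lie in a common $\cC_\alpha$ and contain $\emptyset$ and $\Z^2$. Some set $S$ belongs to one and not to the other. Theorem \ref{sep} provides a pair for which the two limits in {\it iii)} differ, the larger one being positive. This proves the last assertion.

Finally, if {\it i)} fails, there are two locally convergent subsequences whose sets $\cP_r^\infty$ differ for some $r$. Their hulls differ by Lemma \ref{hull}, and so {\it iii)} fails.

\subsection{Proof of Corollary \ref{ldp}}

Assume that $(\Lambda_n)$ is locally convergent. The argument is that of \cite{BD,BGR}, and we recall it because these papers deal with processes indexed by a line. Let $N=|\Lambda_n|$. The variable $\cW_n(f)$ has the law of $N^{-1}\sum_j\lambda_j^nZ_j^2$, where the $\lambda^n_j$ are the eigenvalues of $A_{\Lambda_n}$ and the $Z_j$ are independent standard Gaussian variables.

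Only $o(N)$ points of $\Lambda_n$ lie within a fixed distance of its complement. Hence
\[
N^{-1}\mathop{\rm tr}\big(T_{\Lambda_n}(f)T_{\Lambda_n}(g)\big)^m\longrightarrow\int_{\T^2}(fg)^m\,dx
\]
for all $m$, first for trigonometric polynomials and then by uniform approximation. The extreme eigenvalues converge by Theorem \ref{main}. Therefore $N^{-1}\log\mathbb E[\exp(Nt\cW_n(f))]$ tends to $L_{fg}(t)$ on $\Delta$. Chernoff's inequality gives the upper bound. The usual change of measure \cite[Section 2.3]{DZ} gives the lower bound at the points $y_t=L_{fg}'(t)$, $t\in\Delta$.

Let $y\geq\sup_ty_t$, the other side being similar. Suppose first that $\lambda_{\max}>0$, and set $t_*=1/(2\lambda_{\max})$. Removing the term of the largest eigenvalue does not change the limit $L_{fg}$. For $0\leq t<t_*$, we ask this term to be close to $y-y_t$ and the rest of the sum to be close to $y_t$. The exponential cost is at most
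\[
ty_t-L_{fg}(t)+t_*(y-y_t)\leq J_{f,g}(y)+(t_*-t)(y-y_0),
\]
and we let $t\to t_*$. If $\lambda_{\max}\leq0$, then $y_t$ increases to $0$ as $t\to+\infty$. We have $J_{f,g}=+\infty$ on $]0,+\infty[$, and $J_{f,g}(y_t)\leq J_{f,g}(0)$ for $t\geq0$. The lower bound follows again.

By \eqref{rate} and the inequality $L_{fg}(t)\geq ty_0$, the ratio $J_{f,g}(y)/y$ tends to $\sup\Delta$ as $y\to+\infty$. Thus the rate function determines $\max(0,\lambda_{\max})$. By the proof of Theorem \ref{main}, different hulls give different rate functions for some even pair. If $(\Lambda_n)$ is not locally convergent, this applies to two of its subsequences. As the rate function of an LDP is unique, there is no LDP for that pair.

\subsection{Proof of Corollary \ref{poly}}

For $r$ fixed and $n$ large, the patterns of size $r$ of $nP\cap\Z^2$ are those of the sets $C\cap\Z^2$, where $C$ runs over the tangent cones at the vertices. The hull is therefore the closure of the set of translates of the $\pm C\cap\Z^2$. When the vertex goes to infinity, every limit is empty, full or flat. So the corners in the hull are exactly these translates, and their recession cones are the $\pm C$. It remains to apply Theorem \ref{main}.

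\subsection{Proof of Corollary \ref{disc}}

Let $\cX$ be the hull of a locally convergent subsequence. Since $\partial K$ is $C^1$, the elements of $\cX$ other than $\emptyset$ and $\Z^2$ are flat, and all the normal directions occur. By the translation argument of Section \ref{ab}, $\cX$ contains all the sets of type (a). It also contains those of type (b), which are, in a suitable basis, limits of the sets $\{k_2+\eta k_1\leq0\}$ as $\eta\to0^+$.

A flat set has a line parallel to $v$ with exactly $\ell$ points if and only if it is of type (c), with direction $v$ and with $\ell$ boundary points. Such a set is unique up to translation and sign. It belongs to $\cX$ if and only if \eqref{chord} is eventually true along the subsequence. Thus all the locally convergent subsequences have the same hull exactly under the stated condition, and the first assertion follows.

For the disc of radius $R$, the lattice lines parallel to $v$ are at the distances $m/|v|$ from the origin, where $m\geq0$ is an integer. The corresponding chords have length $2\sqrt\kappa/|v|$, with $\kappa=|v|^2R^2-m^2$. A bounded number of lattice points on a chord means that $\kappa$ is bounded.

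Let $R=n!$, so that $\kappa$ is an integer. If $\kappa\geq1$ and $n\geq4\kappa-1$, then $(2m)^2\equiv-1$ modulo $4\kappa-1$. This is impossible, because $4\kappa-1$ has a prime factor equal to $3$ modulo $4$. So only the tangent lines matter. For $n$ large, \eqref{chord} holds if and only if $\ell=1$ and $|v|$ is an integer.

Let $R=nt$, and choose $v\in\{(1,0),(1,1)\}$ such that $t/|v|$ is irrational. By the theory of continued fractions, there are infinitely many integers $n,j$ with $0<nt/|v|-j<1/n$. For $m=j|v|^2$, the chord contains the lattice point $j(-v_2,v_1)$, and $\kappa\leq2t|v|^3$. Hence \eqref{chord} holds infinitely often for some $\ell$. On the other hand, the fractional part of $nt|v|$ exceeds $1/2$ infinitely often. Then $\kappa\geq R|v|/2$ for all the chords, and \eqref{chord} fails for $n$ large.

\subsection{Proof of Example \ref{pell}}

Both matrices are direct sums over the lines parallel to $v$. On a line with one point, the product is $(1-\theta^2)^{-1}$. On a line $\Lambda$ with at least two points, $T_\Lambda(g)^{-1}$ is the tridiagonal matrix used in \cite{BBB}, and
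\[
T_\Lambda(g)^{-1}-T_\Lambda(f)=\theta^2\mathop{\rm diag}(0,1,\ldots,1,0).
\]
This matrix is non-negative and singular, so the largest eigenvalue of the product is $1$. It remains to find when some line has exactly one point.

For $v=(1,1)$, each line is invariant under $(k_1,k_2)\mapsto(-k_2,-k_1)$. A single point must be of the form $(p,-p)$, with $2p^2\leq n^2<2p^2+2$. As $\sqrt2$ is irrational, this means that $n^2-2p^2=1$.

For $v=(3,4)$, the points of tangency $\pm n(4,-3)/5$ are in $\Z^2$ if and only if $5$ divides $n$. The other chords have length at least $2\sqrt{10n-1}/5$. For $n\geq63$ this is at least $10=2|v|$, and so they contain two lattice points or more.

\end{document}
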